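# Nearly Appropriate Estimation Techniques

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sher showed that modal (MAP) estimation always minimizes a nontrivial posterior cost only when that cost is 0-1. Among functions of distance, he found that the mean requires squared distance and the median requires absolute distance. This paper determines what follows when an estimate need only come within a factor $K$ of the minimum cost.

For the mode and $K<\sqrt2$, no mistake can cost more than $K^4/((2-K^2)(K^2-2K+2))$ times any other. This bound is attained for every number of states from four up, and no bound holds at $K=\sqrt2$. For the mean, the optimal growth exponents of a distance cost are found for every $K$, while for general costs no comparable stability holds. For the median on $n$ states, the cost is within a factor $K^4(n-1)^{\log_2K}$ of an appropriate one, and the exponent is optimal. The relative error of modal estimation is also computed exactly, which answers Sher's question of whether errors compound.

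---

A labeling or reconstruction algorithm usually commits to the mode, mean or median of a posterior distribution before its user's costs are known. Sher [Sher86] identified the costs for which this loses nothing. Real costs rarely have exactly those forms, and a user will usually accept a small excess. The question taken up here is: "If an estimation technique is always nearly optimal, how far can the cost function be from an appropriate one?" The three techniques give three different answers.

## 1. Previous Work

Sher proved that modal estimation is appropriate only for multiples of the 0-1 cost. He also bounded its relative error from below, using posteriors on two or three states. He asked whether several defects of a cost can compound into a larger error, and he left open the relative errors of the mean and the median. Gneiting [Gneiting17] also proved the characterization of the mode, by examining principal submatrices. Heinrich [Heinrich14] showed that no cost elicits the mode of a density.

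For the mean and median the exactly appropriate costs are known, under weak regularity conditions; see [Gneiting11]. For the mean they are the Bregman divergences [Savage71] [Banerjee05]. For the median they are the costs $|g(s)-g(t)|$ with $g$ nondecreasing [Thomson79] [Saerens00].

The closest quantitative work starts from a cost and computes its relative error. For the mean this was done for powers of distance in [Franchetti90] and [Mori09], and for translation invariant costs on the line in [Pinelis13]. For the median and powers of distance it was done in [Feigenbaum17].

Theorems 2–5 and 7 below go in the converse direction. They start from a bound on the relative error and ask what the cost must look like. I know of such results only for relative error zero.

## 2. Terminology

Let $S$ be the set of states. A *cost function* is a map $\delta:S\times S\to[0,\infty)$ with $\delta(t,t)=0$. Here $\delta(s,t)$ is the cost of reporting $s$ when the state of nature is $t$. Posteriors have finite support, and $E$ denotes expectation over $t$. Write $x_+=\max(x,0)$.

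The *distortion* of $\delta$ from a family of cost functions is the infimum of the numbers $\Lambda\ge1$ such that

$$\delta_0\le\delta\le\Lambda\,\delta_0 \tag{1}$$

for some $\delta_0$ in the family. For the mode the family consists of the multiples of the 0-1 cost. The distortion is then the ratio of the most expensive mistake to the cheapest.

## 3. Relative Error

For $K\ge1$, call $\delta$ *$K$-appropriate* for a technique if

$$E\,\delta(e,t)\le K\,E\,\delta(s,t) \tag{2}$$

for every posterior, every estimate $e$ that the technique may return, and every $s\in S$. Sher's *relative error* is the least such $K$ minus one, and his *appropriate* costs are the case $K=1$. The treatment of ties is immaterial, since moving an arbitrarily small probability onto a mode or median makes it the only one.

If equation 1 holds with $\delta_0$ appropriate, then $\delta$ is $\Lambda$-appropriate. The problem is to bound $\Lambda$ in terms of $K$.

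## 4. Mode Estimation

### 4.1. The Relative Error is a Ratio of Row Sums

For finite $A\subseteq S$ let $R_A(s)=\sum_{t\in A}\delta(s,t)$.

**Theorem 1.** *A cost function is $K$-appropriate for the mode if and only if*

$$R_A(m)\le K\,R_A(s)\qquad\text{for all finite }A\text{ and all }m,s\in A. \tag{3}$$

*Equivalently, for all $m\ne s$,*

$$\delta(m,s)+\sum_{t\ne m,s}\bigl(\delta(m,t)-K\delta(s,t)\bigr)_+\le K\delta(s,m). \tag{4}$$

*Proof.* Every element of $A$ is a mode of the uniform distribution on $A$, so equation 3 is necessary.

Conversely, a posterior $P$ with mode $m$ is a positive combination of the indicators of its nonempty level sets $A=\{t:P(t)\ge h\}$, $h>0$. Each of these contains $m$. For any $s$,

$$R_A(m)\le R_{A\cup\{s\}}(m)\le KR_{A\cup\{s\}}(s)=KR_A(s).$$

Taking the combination gives equation 2. Equation 4 follows by maximizing $R_A(m)-KR_A(s)$ over the sets $A$ containing $m$ and $s$. ∎

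As an example, take the two coin game in Figure 1 of [Sher86]. The worst subset is $\{HH,HT,TH\}$, with row sums $1,2,3$. The relative error is therefore 2, whereas Sher's equation 7 gives the lower bound 1.

Errors can in fact compound without limit. Take $n\ge3$ states. Let confusions with one special state cost 1 in both directions, and let all other mistakes be free. On any three states the relative error is at most 1, but on all $n$ it is $n-2$.

### 4.2. All Mistakes Have Comparable Costs

**Theorem 2.** *Let $S$ have $n\ge2$ states, possibly infinitely many, and let $1\le K<\sqrt2$. The largest distortion of a cost function that is $K$-appropriate for the mode is exactly*

$$K\ \ (n=2),\qquad \Lambda_3=\frac{K^2+K-1}{2-K^2}\ \ (n=3),\qquad \Lambda_4=\frac{K^4}{(2-K^2)(K^2-2K+2)}\ \ (n\ge4).$$

*For $K\ge\sqrt2$ and $n\ge3$ the distortion can be infinite.*

At $K=1$ all three constants equal 1, which is Sher's theorem. The upper bounds are proved here, their sharpness in section 4.3, and the last assertion in section 4.4.

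Put $D=2-K^2$ and $N=K^2-2K+2$. Fix any $a\ne b$, and let $u=\delta(a,b)$ and $v=\delta(b,a)$. Every other cost will be bounded in terms of $u$.

Equation 3 on pairs says that $\delta(s,t)\le K\delta(t,s)$. In particular $v\le Ku$. For $n=2$ this symmetry condition is the only constraint, which settles that case.

For $c\notin\{a,b\}$ put $\sigma_c=\delta(c,a)+\delta(c,b)$. The pairs and the triple $\{a,b,c\}$ give

$$\delta(a,c)+\delta(b,c)\le K\sigma_c,\qquad \sigma_c\le K(u+\delta(a,c)),\qquad \sigma_c\le K(v+\delta(b,c)). \tag{5}$$

Adding the last two inequalities and using the first gives $D\sigma_c\le K(u+v)$. Hence

$$\sigma_c\le\sigma:=K(1+K)u/D. \tag{6}$$

By equation 5, both $\delta(a,c)$ and $\delta(b,c)$ are at least $\sigma_c/K-Ku$. Their sum is at most $K\sigma_c$, so each is at most

$$(K-1/K)\sigma+Ku=\Lambda_3u.$$

Similarly $\delta(c,a)\le\sigma_c-\delta(b,c)/K\le\Lambda_3u/K$, and the same bound holds for $\delta(c,b)$. Since $\Lambda_3\ge K$, the upper bound for $n=3$ follows.

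Now take distinct $c,d\notin\{a,b\}$, and let $y=\delta(c,d)$ and $z=\delta(d,c)$. On $A=\{a,b,c,d\}$, compare row $c$ with rows $a$ and $b$ and add the two inequalities. This gives $2(\sigma_c+y)\le K(u+v)+K^2(\sigma_c+\sigma_d)$. Treating row $d$ in the same way yields

$$2y\le D\sigma-D\sigma_c+K^2\sigma_d,\qquad 2z\le D\sigma-D\sigma_d+K^2\sigma_c.$$

Multiply the first inequality by $K^2$, multiply the second by $D$, and add. Since $K^2+D=2$ and $K^2\ge D$,

$$K^2y+Dz\le D\sigma+(K^2-D)\sigma_d\le K^2\sigma.$$

Now $z\ge y/K$ and $K^3+D=(1+K)N$. Therefore $y\le K^3\sigma/(K^3+D)=\Lambda_4u$. Finally $\Lambda_4\ge\Lambda_3$, because

$$K^4-(K^2+K-1)N=(K-1)(K^2+2K-2)\ge0. \tag{7}$$

This proves the upper bounds.

For example, suppose that the mode never costs more than 10% above the minimum. Then no mistake costs more than 1.84 times any other, however many labels there are.

### 4.3. The Bounds are Attained

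Let $x_1=(K^2+K-1)N$ and $x_2=(K^3-K+1)N$, and consider the cost in figure 1.

| Estimate \ State | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $a$ | $0$ | $DN$ | $K^2$ | $x_1$ |
| $b$ | $KDN$ | $0$ | $K^2$ | $x_2$ |
| $c$ | $K$ | $K$ | $0$ | $K^4$ |
| $d$ | $x_1/K$ | $x_2/K$ | $K^3$ | $0$ |

Figure 1: An Extremal Cost Function

With $K=1+\varepsilon$ one has $N=1+\varepsilon^2$ and $D\le1-\varepsilon^2$, so $D\le DN\le1$. Also

$$K\le K^3-K+1\le x_2\le x_1\le K^4. \tag{8}$$

This follows from $K^3-2K+1=(K-1)(K^2+K-1)$, from $x_1-x_2=(K-1)DN$, and from equation 7.

Equation 3 can now be checked on every subset.

* On each pair, the two costs have ratio $K$.
* On $\{a,b,d\}$, the row sums are $(1+K)N$ times $1,1,K$.
* On $\{a,b,c,d\}$, they are $K^3+2$ times $1,1,K,K$.
* On $\{a,b,c\}$, they are $R(a)=DN+K^2$, $R(b)=KDN+K^2$ and $R(c)=2K$. Clearly $R(a)\le R(b)\le KR(a)$. Also $R(c)\le KR(a)$ because $DN\ge D$, and $R(b)\le KR(c)$ because $DN\le1$. The other comparisons follow from these.
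* On $\{a,c,d\}$ and $\{b,c,d\}$, they are $K^2+x$, $K+K^4$ and $x/K+K^3$, with $x=x_1$ and $x=x_2$ respectively. The first and third are within a factor $K$ of each other term by term. The other four comparisons reduce to $x\ge K^3-K^2+1$, $x\ge K$, $x\le K^5$ and $x\le K^3(K^3-K+1)$. All four follow from equation 8.

Thus the cost is $K$-appropriate. It has $\delta(c,d)/\delta(a,b)=\Lambda_4$, and its restriction to $\{a,b,d\}$ has $\delta(a,d)/\delta(a,b)=\Lambda_3$.

For $n>4$, replace $c$ by as many copies as are needed, and charge $K^2$ for confusing two copies. All off-diagonal entries in the column of a copy lie in $[K^2,K^3]$, so no copy contributes to the sum in equation 4. If at most one of $m,s$ is a copy, equation 4 reduces to the four-state case. If both are copies, it reads $K^2\le K^3$. Hence $\Lambda_4$ is attained for every $n\ge4$.

### 4.4. Few States Can Be Confused Cheaply

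The value $\sqrt2$ is the first of a sequence of thresholds.

**Theorem 3.** *Let $T\subseteq S$ have $k\ge2$ elements. If $\delta$ is $K$-appropriate for the mode and $K<\sqrt k$, then*

$$\sup_{S\times S}\delta\le\frac{2K^3k(k-1)}{k-K^2}\,\max_{T\times T}\delta. \tag{9}$$

*If $K=\sqrt k$ and $T\ne S$, then some nonzero $K$-appropriate cost vanishes on $T\times T$.*

*Proof.* Let $w=\max_{T\times T}\delta$, and for $c\notin T$ let $\sigma_c=R_T(c)$. For $b\in T$, equation 3 gives

$$\sigma_c\le K\bigl(\delta(b,c)+(k-1)w\bigr)\le K^2\delta(c,b)+K(k-1)w.$$

Summing over $b$ gives $\sigma_c\le\sigma:=Kk(k-1)w/(k-K^2)$. Hence $\delta(c,b)\le\sigma$ and $\delta(b,c)\le K\sigma$. For distinct $c,d\notin T$, the triple $\{b,c,d\}$ gives

$$\delta(c,d)\le K(\delta(b,c)+\delta(b,d))\le2K^2\sigma.$$

Since also $w\le\sigma$, equation 9 follows.

For the example, define the cost of a mistake $s\ne t$ to be $0$ if $s,t\in T$, to be $1$ if $s\notin T$ and $t\in T$, and to be $\sqrt k$ if $t\notin T$. When $m\notin T$ and $s\in T$, both sides of equation 4 equal $k$. In every other case the sum vanishes and $\delta(m,s)\le\sqrt k\,\delta(s,m)$. ∎

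The case $k=2$ completes the proof of Theorem 2.

Theorem 3 also shows that a nonzero continuous cost on an infinite compact metric space has infinite relative error. To see this, choose $k>K^2$ states arbitrarily near an accumulation point.

## 5. Mean Estimation

The following known result is needed [Franchetti90] [Mori09]; the form used here is Theorem 2.3 and Remark 2.4 of [Pinelis13]. For $p>1$, the least constant such that $E|X-EX|^p\le C_pE|X|^p$ for all real random variables with a mean is

$$C_p=\max_{0<b<1/2}Q(p,b),\qquad Q(p,b)=\bigl(b^{\theta}+(1-b)^{\theta}\bigr)\bigl(b^{1/\theta}+(1-b)^{1/\theta}\bigr)^{\theta},\quad\theta=p-1. \tag{10}$$

For $p=1$ the least constant is $C_1=2$. The function $C_p$ is continuous. It decreases strictly from 2 to 1 on $[1,2]$ and increases strictly to infinity on $[2,\infty)$.

For $K>1$, let $p_-<2<p_+$ be the solutions of $C_p=K$, taking $p_-=1$ if $K\ge2$.

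**Theorem 4.** *Let $S$ be a closed Euclidean ball of radius $r\le\infty$, in any dimension. Let $\delta(s,t)=f(|s-t|)$, with $f$ continuous, be $K$-appropriate for the mean. There is a constant $\Gamma$, depending only on $K$, such that*

$$\Gamma^{-1}\lambda^{p_-}f(x)\le f(\lambda x)\le\Gamma\,\lambda^{p_+}f(x)\qquad(\lambda\ge1,\ 0<\lambda x\le r). \tag{11}$$

*Neither exponent can be improved, for any $K>1$. As $\varepsilon=K-1\to0$,*

$$\Gamma=1+O(\sqrt\varepsilon),\qquad p_\pm=2\pm(1+o(1))\frac{\sqrt\varepsilon}{L},\qquad L=\max_{z>0}\frac z{\cosh z}=0.6627\ldots$$

Letting $K\to1$ recovers Sher's conclusion that $f$ is quadratic, on $[0,r]$ and without assuming differentiability.

Sharpness follows at once. The function $|z|^p$ is a constant multiple of the average of $|\langle z,\omega\rangle|^p$ over unit vectors $\omega$. Hence $f(x)=x^{p_\pm}$ is $K$-appropriate in every dimension. The rest of the theorem is proved in sections 5.1 and 5.2, using only posteriors on a diameter of $S$.

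### 5.1. The Cost is Nearly Quadratic at Each Scale

Let $0<y<x\le2r$. Take the posterior on two points at distance $x$ whose mean is at distance $y$ from the second point. Comparing the mean with the first point gives

$$yf(x-y)+(x-y)f(y)\le K(x-y)f(x).$$

Dropping the first term gives $f(y)\le Kf(x)$. Dropping the second term, and replacing $y$ by $x-y$, gives $f(y)\le Kyf(x)/(x-y)$. Also, the posterior with weights $3/4$ and $1/4$ on the same two points can be compared with their midpoint. Together these give

$$f(y)\le Kf(x),\qquad f(y)\le2K\frac yx f(x),\qquad f(3x/4)\le4Kf(x/2). \tag{12}$$

The middle inequality uses the second bound when $y\le x/2$ and the first otherwise.

For $\varepsilon\le1/4$ more is true. With an absolute implied constant,

$$|f(yx)-y^2f(x)|\le O(\sqrt\varepsilon)\,f(x)\qquad(0\le y\le1,\ x\le r). \tag{13}$$

To prove this, rescale so that $x=1$. Put

$$J=\lceil\varepsilon^{-1/2}\rceil,\qquad f_j=f(j/J),\qquad\Delta_j=f_{j+1}-f_j,\qquad\eta=\varepsilon Kf(1).$$

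For $1\le i<J$ and $0\le j<J$, take the posterior with mean 0 on the points $-i/J$ and $(j+1)/J$. Comparing the mean with the estimate $1/J$ gives

$$(j+1)f_i+if_{j+1}\le K\bigl((j+1)f_{i+1}+if_j\bigr).$$

By equation 12, this implies $i(\Delta_j-\eta)\le(j+1)(\Delta_i+\eta)$.

Let $\alpha=\max_j(\Delta_j-\eta)/(j+1)$. Then

$$\alpha j-\eta\le\Delta_j\le\alpha(j+1)+\eta\qquad(0\le j<J),$$

where the lower bound at $j=0$ is trivial. Summing gives

$$|f_j-\alpha j^2/2|\le|\alpha|J/2+J\eta\qquad(0\le j\le J).$$

The case $j=J$ shows that $|\alpha|=O(f(1)/J^2)$. The right side is therefore $O(\sqrt\varepsilon)f(1)$, and $\alpha J^2/2=(1+O(\sqrt\varepsilon))f(1)$. This proves equation 13 at the points $y=j/J$. Between those points use $f_j/K\le f(y)\le Kf_{j+1}$.

### 5.2. Powers Have the Extreme Growth Rates

Iterating equation 13 would lose the sharp exponents. Instead, a single two-point inequality will be converted into a differential inequality.

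If $p_-=1$, the lower bound in equation 11 is already contained in equation 12. So let $p\in\{p_-,p_+\}$ with $p>1$. Put $\theta=p-1$, let $b$ attain the maximum in equation 10, and let

$$c=\frac{b^{1/\theta}}{b^{1/\theta}+(1-b)^{1/\theta}}.$$

Put weights $1-b$ and $b$ on two points at distance $x$. Compare the mean with the point at distance $cx$ from the first:

$$(1-b)f(bx)+bf((1-b)x)-K(1-b)f(cx)-Kb\,f((1-c)x)\le0. \tag{14}$$

Write the left side as $\int f(xe^v)\,d\nu(v)$, where $\nu$ is a signed measure with four atoms. If $p>2$, then $b<c<1/2$; set $\tau=1$. If $p<2$, then $c<b<1/2$; set $\tau=-1$. In both cases the atoms of $\tau\nu$ have signs $+,-,-,+$ from left to right.

**A second exponent.** Let $\chi(q)=\int e^{qv}d\nu(v)$. Substitution shows that $\chi(p)=0$, because $K=Q(p,b)$. There is a second zero $q<p$, and $q<1$ when $p<2$.

If $p>2$, this holds because $\chi(2)<0$, while $\chi(q)\to+\infty$ as $q\to-\infty$.

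If $p<2$, then $\chi(0)=1-K<0$, so it suffices to show that $\chi(1)>0$. Put $\xi=b/(1-b)$, $y=\xi^\theta$ and $w=\xi^{1/\theta-1}$. All three lie in $(0,1)$, and

$$\frac c{1-c}=\xi w,\qquad K=\frac{(1+y)(1+\xi w)^\theta}{(1+\xi)^{1+\theta}}.$$

The ratio of the positive terms of $\chi(1)$ to its negative terms, in absolute value, is

$$\frac{2(1+\xi w)^{1-\theta}(1+\xi)^\theta}{(1+w)(1+y)}\ \ge\ \frac{2(1+wy)}{(1+w)(1+y)}\ >\ 1.$$

The first step is Hölder's inequality, and the second is equivalent to $(1-w)(1-y)>0$.

**A positive kernel.** The next step is a Peano kernel construction. Let

$$\mathcal Lh=h''-(p+q)h'+pqh,\qquad\Phi(v)=\frac{e^{pv}-e^{qv}}{p-q}.$$

Let $\tau\nu$ have masses $\nu_1,\dots,\nu_4$ at $v_1<\dots<v_4$. On $[v_1,v_4]$ define

$$\kappa(v)=\sum_{v_i>v}\nu_i\Phi(v_i-v)=-\sum_{v_i<v}\nu_i\Phi(v_i-v).$$

The two sums agree because $\chi(p)=\chi(q)=0$.

The first sum shows that $\kappa>0$ on $[v_3,v_4)$, and the second that $\kappa>0$ on $(v_1,v_2]$. On $[v_2,v_3]$, $\kappa$ is a combination of two exponentials that is positive at both ends, so it is positive there too.

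A smooth function $h$ differs from $v\mapsto\int_{v_1}^v\Phi(v-w)\mathcal Lh(w)\,dw$ by a combination of $e^{pv}$ and $e^{qv}$. Hence $\tau\int h\,d\nu=\int\kappa\,\mathcal Lh$. Define

$$F(u)=\frac1Z\int\kappa(v)f(e^{u+v})\,dv,\qquad Z=\int\kappa(v)e^{2v}\,dv,\qquad e^u<2r.$$

Approximating $f$ by smooth functions gives $Z\,\mathcal LF(u)=\tau\int f(e^{u+v})\,d\nu(v)$ in the sense of distributions. The right side is continuous, so $F$ is twice continuously differentiable. By equation 14, $\tau\mathcal LF\le0$.

**Monotonicity.** Put $W=F'-pF$. The last inequality says that $\tau e^{-qu}W(u)$ is nonincreasing.

Suppose that $\tau W(u_0)>0$ for some $u_0$. Then $\tau(e^{-pu}F)'\ge\gamma e^{-(p-q)u}$ for all $u\le u_0$, with some $\gamma>0$. Integrating from $u$ to $u_0$ gives $\tau F(u)\le-\gamma'e^{qu}$ for all sufficiently negative $u$, with some $\gamma'>0$.

If $\tau=1$, this contradicts $F\ge0$. If $\tau=-1$, it contradicts $q<1$, since equation 12 gives $F(u)=O(e^u)$ as $u\to-\infty$. Therefore

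$$e^{-pu}F(u)\ \text{ is nonincreasing if }p=p_+,\text{ and nondecreasing if }p=p_-. \tag{15}$$

**Returning to $f$.** Let $\beta=\min(b,c)$. The number $F(\log x)$ is an integral of $f$ over $[\beta x,x]$, against a positive weight whose total mass lies between 1 and $\beta^{-2}$. Let $x\le r$. By the first and third inequalities of equation 12, all values of $f$ on that interval are comparable to $f(x)$, with constants depending only on $K$. Equation 15 now gives equation 11.

**Small relative error.** Let $\ell(\theta)=\log(b^\theta+(1-b)^\theta)$ and $z=\frac12\log((1-b)/b)$, so that $\ell''(\theta)=z^2/\cosh^2(\theta z)$. The function $\log Q=\ell(\theta)+\theta\ell(1/\theta)$ and its first derivative vanish at $\theta=1$. Its second derivative is $\ell''(\theta)+\theta^{-3}\ell''(1/\theta)$. Hence, uniformly in $b$,

$$\log Q(p,b)=(p-2)^2\left(\frac{z^2}{\cosh^2z}+o(1)\right)\qquad(p\to2).$$

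This gives $\log C_p\sim L^2(p-2)^2$, and with it the expansion of $p_\pm$.

It also shows that the maximizing $z$ stays bounded, so $\beta$ stays away from 0. Equation 13 then gives $F(\log x)=(1+O(\sqrt\varepsilon))f(x)$. Thus $\Gamma=1+O(\sqrt\varepsilon)$, and Theorem 4 is proved. ∎

### 5.3. General Costs Need Not Be Nearly Appropriate in Form

A Bregman divergence has the form $B(s,t)=\varphi(t)-\varphi(s)-\varphi'(s)(t-s)$ with $\varphi$ convex. By analogy with Theorem 2, one might expect a small relative error to force a bounded distortion from this family, at least on a fixed finite set. It does not.

**Theorem 5.** *For every $\varepsilon>0$ and $\Lambda\ge1$ there is a continuous cost on $\mathbf R$, convex in the state of nature, that is $(1+\varepsilon)$-appropriate for the mean and has distortion greater than $\Lambda$ from the Bregman divergences on $\{0,1,2\}$.*

*Proof.* Choose an integer $J$ with $H=J\varepsilon/2\ge4\Lambda$. Let $a_0=1/4$ and $a_{k+1}=a_k^2/(8H)$. Let $\rho$ be continuous, even, and nonincreasing in $|s|$, with

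$$\rho(a_k)=k\varepsilon/2\ \ (0\le k\le J),\qquad\rho(s)=0\ \ (|s|\ge a_0),\qquad\rho(s)=H\ \ (|s|\le a_J).$$

Put $G=2H^2/(\varepsilon a_J^2)\ge1$. Let $B$ be the Bregman divergence of the function equal to $t^2$ for $t\ge0$ and to $Gt^2$ for $t<0$. Then

$$B(s,t)\ge(s-t)^2,\qquad B(s,t)\ge G\,(\min(s,0)-t)_+^2. \tag{16}$$

Define $\delta(s,t)=B(s,t)+\rho(s)\psi(t)$, where $\psi(t)=(t-1)_+$. This vanishes on the diagonal.

Let a posterior have mean $m$, and put $V=E\,B(m,t)$. Since $E\,B(s,t)=V+B(s,m)$, equation 2 with $K=1+\varepsilon$ follows from

$$(\rho(m)-\rho(s))\,E\psi\le\varepsilon V+B(s,m). \tag{17}$$

Equation 17 is trivial unless $\rho(m)>\rho(s)$. In that case $|m|<1/4$, so $\psi(t)\le(t-m)^2$ and $E\psi\le V$. This settles the case $\rho(m)-\rho(s)\le\varepsilon$.

Otherwise $\rho(s)<k\varepsilon/2<(k+1)\varepsilon/2<\rho(m)$ for some $k<J$. Then $|s|>a_k$ and $|m|<a_{k+1}$, so $B(s,m)\ge a_k^2/4$. By equation 16 and the Cauchy–Schwarz inequality,

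$$E\psi\le E(t-m)_+=E(m-t)_+\le|m|+\sqrt{V/G}.$$

Hence

$$H\,E\psi\le Ha_{k+1}+\varepsilon V+\frac{H^2}{4\varepsilon G}\le\varepsilon V+\frac{a_k^2}4,$$

which proves equation 17.

Every Bregman divergence $B_0$ satisfies $B_0(0,2)=B_0(1,2)+B_0(1,0)+2B_0(0,1)$. The cost $\delta$ equals 1 on each of the three pairs on the right. So $B_0\le\delta$ on $\{0,1,2\}$ forces $B_0(0,2)\le4$, whereas $\delta(0,2)=4+H>4\Lambda$. ∎

An open question is which assumptions weaker than dependence on distance restore stability for the mean.

## 6. Median Estimation

Let $S$ be totally ordered. A state $m$ is a median if $P(t\le m)\ge\frac12$ and $P(t\ge m)\ge\frac12$. Neither symmetry nor dependence on distance is assumed in this section.

### 6.1. Two States Determine the Relative Error

The following is the analogue of the two-point reduction used for the mean in [Mori09] and [Pinelis13].

**Theorem 6.** *A cost function is $K$-appropriate for the median if and only if*

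$$\delta(m,a)+\delta(m,b)\le K\bigl(\delta(s,a)+\delta(s,b)\bigr)\qquad\text{for all }a\le m\le b\text{ and all }s. \tag{18}$$

*Proof.* For necessity, put probability $\frac12$ on each of $a$ and $b$.

Conversely, split the atom at a median $m$ to write the posterior as $\frac12(P_-+P_+)$, where $P_-$ lives on $\{t\le m\}$ and $P_+$ on $\{t\ge m\}$. Average equation 18 with $a$ drawn from $P_-$ and $b$ from $P_+$. ∎

### 6.2. The Distortion is a Power of the Number of States

**Theorem 7.** *Let $S$ have $n\ge2$ states and let $\delta$ be $K$-appropriate for the median. There is a nondecreasing $g:S\to\mathbf R$ such that*

$$|g(s)-g(t)|\le\delta(s,t)\le K^4(n-1)^{\log_2K}\,|g(s)-g(t)|. \tag{19}$$

*For every $K$ and $n$, some $K$-appropriate cost requires a factor of at least $(n-1)^{\log_2K}$.*

*Proof.* For an interval $I=[a,b]$ with $a<b$, let $M(I)$ be the larger and $\mu(I)$ the smaller of $\delta(a,b)$ and $\delta(b,a)$. For $a<c<b$, equation 18 gives

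$$M(I)\le K\mu(I),\qquad M(I)\le K\bigl(M[a,c]+M[c,b]\bigr),\qquad\mu[a,c]+\mu[c,b]\le K\mu(I). \tag{20}$$

The first inequality, which needs no intermediate state, comes from $\{m,s\}=\{a,b\}$. The second comes from $m\in\{a,b\}$ and $s=c$. The third comes from $m=c$ and $s\in\{a,b\}$.

Suppose that $I$ is cut at intermediate states into pieces. Put $h=2+\log_2(n-1)$. Let $d(e)=1$ for the lowest piece $e$, and $d(e)=h$ for the other pieces.

Split off the lowest piece first, and then halve the list of remaining pieces repeatedly. Each piece $e$ is isolated after at most $d(e)$ splits. Equation 20 therefore gives

$$M(I)\le\sum_eK^{d(e)}M(e),\qquad\sum_eK^{-d(e)}\mu(e)\le\mu(I). \tag{21}$$

Using both inequalities with $d=h$ would double the desired exponent. The following matching avoids that loss.

Consider a directed cycle through distinct states. Each of its steps goes up or down and spans an interval.

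*Claim.* These intervals can be cut into pieces with two properties. The pieces of the upward steps are matched one-to-one with identical pieces of the downward steps. In each matched pair, at least one piece is the lowest piece of its step.

The claim is clear for a cycle of two states. In a longer cycle, let $x$ be the highest state, visited as $y\to x\to z$. Replace these two steps by $y\to z$ and apply induction.

* If $y<z$, give the upward step $[y,x]$ the pieces of $[y,z]$ and a new top piece $[z,x]$. Match the new piece with the whole downward step.
* If $y>z$, give the downward step $[z,x]$ the pieces of $[z,y]$ and a new top piece $[y,x]$. Match the new piece with the whole upward step.

Lowest pieces remain lowest, and an uncut step is its own lowest piece. This proves the claim.

The two values of $d$ in a matched pair sum to at most $1+h$. Combining equation 21 with $M(e)\le K\mu(e)$ gives, for every such cycle,

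$$\sum_{I\ \mathrm{down}}M(I)\le\Lambda\sum_{I\ \mathrm{up}}\mu(I),\qquad\Lambda=K^{2+h}=K^4(n-1)^{\log_2K}. \tag{22}$$

Now apply the standard shortest path solution of difference constraints. For $a<b$, give the edge $a\to b$ length $\mu[a,b]$ and the edge $b\to a$ length $-M[a,b]/\Lambda$. By equation 22 there is no cycle of negative length. Let $g(t)$ be the length of a shortest path from the lowest state to $t$. Then

$$M[a,b]/\Lambda\le g(b)-g(a)\le\mu[a,b]\qquad(a<b).$$

So $g$ is nondecreasing and satisfies equation 19.

For the lower bound take $S=\{1,\dots,n\}$ and $\delta(s,t)=|s-t|^p$, with $p=1+\log_2K$. This cost is $K$-appropriate, as in [Feigenbaum17], because

$$(m-a)^p+(b-m)^p\le(b-a)^p\le2^{p-1}\bigl(|s-a|^p+|s-b|^p\bigr).$$

The usual path argument (compare [Mendel11]) finishes the proof. If $|g(s)-g(t)|\le\delta(s,t)$, then summing over neighbors gives $|g(n)-g(1)|\le n-1$. On the other hand $\delta(1,n)=(n-1)^p$. ∎

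At $K=1$, Theorem 7 is the known characterization of the appropriate costs on a finite ordered set. The best replacement for the factor $K^4$ remains open.

## 7. Conclusions

A guarantee of near optimality constrains the cost function differently for each technique. The table summarizes the results for a small relative error $\varepsilon$.

| Technique | Costs considered | Largest departure from an appropriate cost |
|---|---|---|
| Mode | all, on $n\ge4$ states | factor $\Lambda_4=1+6\varepsilon+O(\varepsilon^2)$, independent of $n$ |
| Mean | continuous functions of distance | growth exponent $2\pm(1.508\ldots+o(1))\sqrt\varepsilon$ |
| Mean | all continuous costs | unbounded factor, already on three states |
| Median | all, on $n$ states | factor $(1+O(\varepsilon))(n-1)^{\log_2(1+\varepsilon)}$ |

For the mode, Sher's conclusion is robust: any relative error below $\sqrt2-1$ forces all mistakes to have comparable costs, and this threshold is exact. The mean and the median can remain nearly optimal under costs that are far from every appropriate one.
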